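# Robust Stabilization by Networks of Hybrid Integrator-Gain Systems: A Necessary and Sufficient Real-Axis Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based control is intended to escape the fundamental limitations of linear time-invariant (LTI) feedback. We determine how far this is possible for robust stabilization by LTI filters and finitely many hybrid integrator-gain systems (HIGS). Consider a compact set of strictly proper, stabilizable and detectable LTI plants of bounded order, with any number of inputs and outputs. We prove that one HIGS network exponentially stabilizes all of them if and only if some LTI controller leaves no closed loop with a *real* pole in $[0,\infty)$. In particular, HIGS networks attain arbitrarily large gain margins for every such plant. In the single-input single-output case, they stabilize the whole set exactly when every two of its plants share an LTI stabilizer. The number of HIGS used is not estimated.

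**Keywords:** Projection-based control, hybrid integrator-gain systems, extended projected dynamical systems, simultaneous stabilization, fundamental limitations.

## I. Introduction

A projection-based controller keeps an input-output pair inside a sector by modifying its vector field at the boundary. The best-known example is the HIGS [2], which has input $e$, state and output $z$, and frequency $\omega>0$. In the language of extended projected dynamical systems (ePDS) [1], [2], it reads

$$(\dot e,\dot z)=\Pi_{S,\mathcal E}\big((e,z),(\dot e,\omega e)\big),\qquad S=\{(e,z)\mid z(z-e)\le0\},\quad \mathcal E=\{0\}\times\mathbb R. \tag{1}$$

Here $\Pi_{S,\mathcal E}(x,v)$ is the point of $T_S(x)\cap(v+\mathcal E)$ nearest to $v$, and $T_S(x)$ is the tangent cone. The usual gain parameter has been absorbed in $e$.

Heemels and Tanwani [1] proved existence and completeness of solutions for loops with a sector projection. Their motivation was the prospect of overcoming the limitations of LTI control [5]. Examples show that HIGS can avoid an overshoot that LTI controllers cannot [3], [4]. To our knowledge, there is no characterization of what these elements can and cannot achieve.

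We give one for robust stabilization, where the LTI limitations are classical. An unstable pole together with an unstable zero bounds the gain margin [6]. Two scalar plants have a common stabilizer exactly when a parity condition holds on the positive real axis [7], [8]. For three or more plants, Blondel, Gevers, Mortini and Rupp [9] showed that removing all real unstable closed-loop poles does not guarantee that a common stabilizer exists. We show that this condition, which is insufficient for LTI control, is necessary and sufficient for HIGS networks.

Periodic controllers [10], switching controllers [11] and, in discrete time, nonlinear dynamic state feedback [12] are known to stabilize large sets of plants. These designs use clocks, logic or freely chosen nonlinearities. A HIGS network is time-invariant, has continuous trajectories, and contains only one kind of nonlinear element. Its solution set is also invariant under multiplication by any real number. The known designs therefore do not apply to it, and a real-axis obstruction indeed remains.

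Section II states the main theorem and proves necessity. Section III constructs a continuous homogeneous stabilizer, and Section IV turns it into a HIGS network. Section V derives consequences for gain margins and scalar plants. The construction borrows regressor filters [13], scale-invariant normalization of an estimator [14], the idea of tunability [15], and dither [16].

## II. HIGS Networks and the Real-Axis Condition

Consider the plants

$$\dot x=Ax+Bu+w_1,\qquad y=Cx+w_2, \tag{2}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and a measurable, locally bounded disturbance $w=(w_1,w_2)$. We take $w=0$ unless it is mentioned.

**(A)** The triple $P=(A,B,C)$ ranges over a nonempty compact set $\mathcal P$, and every $P\in\mathcal P$ is stabilizable and detectable.

Plants of lower order are included by appending decoupled stable states.

A *HIGS network* is an LTI system

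$$\dot\zeta=A_c\zeta+B_c\begin{bmatrix}y\\ z\end{bmatrix},\qquad \begin{bmatrix}u\\ e\end{bmatrix}=C_c\zeta+D_c\begin{bmatrix}y\\ z\end{bmatrix}, \tag{3}$$

in which each of the finitely many pairs $(e_j,z_j)$ is connected through a HIGS with frequency $\omega_j>0$. A *solution* is a locally absolutely continuous function $\chi=(x,\zeta,z)$ that satisfies (2) and (3) almost everywhere (a.e.), and for which each $(e_j,z_j)$ is locally absolutely continuous, stays in $S$, and satisfies (1) a.e.

Write $I(e)$ for the closed interval with endpoints $0$ and $e$, and $\operatorname{med}$ for the median of three numbers. We use the following sweeping-process form of (1); see [17] for related equivalences.

**Lemma 1.** *An absolutely continuous pair $(e,z)$ with values in $S$ satisfies (1) a.e. if and only if, a.e.,*

$$(\dot z-\omega e)(z-v)\le0\quad\text{for all }v\in I(e). \tag{4}$$

*Proof:* In the interior of $S$, both conditions say $\dot z=\omega e$. Almost everywhere on $\{z=e>0\}$ we have $\dot z=\dot e$. There (1) says $\dot z=\min(\dot e,\omega e)$, which is equivalent to $\dot z\le\omega e$ and hence to (4). The other three boundary rays are analogous. Almost everywhere on $\{e=0\}$ we have $\dot e=\dot z=0$, and both conditions hold. $\square$

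**Theorem 2.** *Under (A), the following statements are equivalent.*

*(i) There is a HIGS network such that, for every $P\in\mathcal P$, every solution on $[0,\infty)$ tends to zero.*

*(ii) There is a proper LTI controller such that, for every $P\in\mathcal P$, the closed-loop matrix has no eigenvalue in the real interval $[0,\infty)$.*

*(iii) There are a HIGS network and $c>0$ with the following property. For every $P\in\mathcal P$, every $w$ and every initial state satisfying the sector constraints, a solution exists on $[0,\infty)$, and all solutions satisfy*

$$|\chi(t)|\le c\,e^{-t/c}|\chi(0)|+c\int_0^t e^{-(t-s)/c}|w(s)|\,ds. \tag{5}$$

The controller in (ii) may leave any number of nonreal unstable poles. Clearly (iii) implies (i).

A solution $e^{\lambda t}\chi_0$ with $\chi_0\ne0$ and $\lambda\ge0$ will be called a *real mode*. Necessity of (ii) comes from the fact that a HIGS can follow such a signal linearly.

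*Proof of (i)$\Rightarrow$(ii):* Let $h_j(\lambda)=\min(1,\omega_j/\lambda)$, with $h_j(0)=1$ and $h_j(\infty)=0$. By Lemma 1, $z_j=h_j(\lambda)e_j$ solves (1) whenever $e_j$ is a multiple of $e^{\lambda t}$ with $\lambda\ge0$.

Write the linear part of the loop as $\dot{\bar x}=\mathsf A_P\bar x+\mathsf B_Pz$, $e=\mathsf C_P\bar x+\mathsf Dz$, where $\bar x=(x,\zeta)$. With $h=\operatorname{diag}(h_j)$, consider

$$\begin{bmatrix}(\lambda I-\mathsf A_P)/(1+\lambda)&-\mathsf B_P/(1+\lambda)\\ -h(\lambda)\mathsf C_P&I-h(\lambda)\mathsf D\end{bmatrix}. \tag{6}$$

This matrix is continuous on the compact set $[0,\infty]\times\mathcal P$ and equals $I$ at $\lambda=\infty$. It is nonsingular everywhere, since a nonzero kernel vector would give a real mode.

By the Weierstrass theorem, $h_j$ is a uniform limit on $[0,\infty]$ of polynomials in $1/(1+\lambda)$ without constant term. Choose such polynomials $\hat h_j$ for which (6) stays nonsingular, and replace each HIGS by a stable realization of $\hat h_j(s)$. For an eigenvector of the resulting LTI loop with eigenvalue $\lambda\ge0$, nonsingularity gives $(\bar x,z)=0$. Then $e$ and the new filter states vanish as well, a contradiction. $\square$

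**Existence of solutions and a stability criterion:** The network that we will construct is *regular*, meaning that

$$e_j=r_j+\frac{\alpha}{\omega_j}(r_j-z_j), \tag{7}$$

where $\alpha>0$ and each $r_j$ is a linear function of $\zeta$. In this case $e_j-z_j$ is a positive multiple of $r_j-z_j$. The sector constraint thus becomes $z_j\in I(r_j)$, and $I(e_j)$ can be replaced by $I(r_j)$ in (4). Equivalently, a.e.,

$$\dot z_j\le\omega_je_j\ \text{ if } z_j>\min I(r_j),\qquad \dot z_j\ge\omega_je_j\ \text{ if } z_j<\max I(r_j). \tag{8}$$

These inequalities apply on open sets of times, so in integrated form they pass to locally uniform limits.

We call a system *rigid* if zero is its only bounded solution on $(-\infty,0]$. Throughout, "homogeneous" means positively homogeneous of degree one unless another degree is given.

**Proposition 3.** *For a regular network, solutions exist as required in (iii). If the loop is rigid for every $P\in\mathcal P$, then (5) holds for some $c$. Likewise, a rigid differential equation with a continuous homogeneous right-hand side is exponentially stable.*

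*Proof:* Replace (8) by the Lipschitz equation
$$\dot z_j=\omega_je_j-k\big(z_j-\operatorname{med}(0,r_j,z_j)\big).$$
The distance $\delta_j$ from $z_j$ to $I(r_j)$ starts at zero and satisfies $\dot\delta_j\le-k\delta_j+|\omega_je_j|+|\dot r_j|$. Hence $k\delta_j(t)$ and $|\dot\chi(t)|$ are bounded by a multiple of $\sup_{[0,t]}(|\chi|+|w|)$, uniformly in $k$. By Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly as $k\to\infty$. The limit satisfies the sector constraints and (8).

Every solution has $\dot z_j\in\{\omega_je_j,0,\dot r_j\}$ a.e., so $|\dot\chi|\le c_0(|\chi|+|w|)$. We claim that there is $T>0$ such that, for all $t\ge T$,

$$|\chi(t)|\le\tfrac12\bar\chi(t)+T\int_{t-T}^t|w|,\qquad \bar\chi(t):=\sup_{[t-T,t]}|\chi|.$$

Otherwise, shifting and scaling produce solutions on $[-T,0]$, with $T\to\infty$, for which $\sup|\chi|=1$, $|\chi(0)|\ge\frac12$ and $\int|w|\le1/T$. A subsequence converges, together with its plants, to a nonzero bounded solution on $(-\infty,0]$ with $w=0$. This contradicts rigidity.

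The claim gives $\bar\chi(t)\le\frac12\bar\chi(t-T)+2T\int_{t-2T}^t|w|$ for $t\ge2T$. Iterating, and using Gronwall's inequality on $[0,2T]$, yields (5). The same argument proves the last statement. $\square$

Two compactness arguments will recur. First, given a sequence of non-rigid homogeneous systems, we shift and scale nonzero bounded solutions so that their supremum is at most $1$ and their norm at time $0$ is at least $\frac12$. If they are equi-Lipschitz, a subsequence converges locally uniformly, together with its plant parameters, to a nonzero bounded function. We call this a *normalized limit*.

Second, for a compact family of continuous homogeneous vector fields, the absence of real modes persists under small perturbations. Indeed, $\chi_0$ can be taken on the unit sphere, and $\lambda$ is then bounded by the size of the field.

## III. A Continuous Homogeneous Stabilizer

From now on we assume (ii). Connect the controller from (ii), keep an additive input at $u$, add an input to each of its state equations, and append its state to the output. The new plants arise from $(\operatorname{diag}(A,0),\operatorname{diag}(B,I),\operatorname{diag}(C,I))$ by static output feedback, so they satisfy (A). We may therefore assume that

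$$\text{no }A\text{ occurring in }\mathcal P\text{ has an eigenvalue in }[0,\infty). \tag{9}$$

A stable filter driven by a bounded signal on $(-\infty,0]$ has exactly one bounded response, given by convolution. This is the response meant below.

### A. Regressor form and a path of gains

Define $y_f$ and $u_f$ by $(\frac d{dt}+1)^ny_f=y$ and $(\frac d{dt}+1)^nu_f=u$. Let $\phi$ collect their derivatives of orders $0,\dots,n-1$, so that

$$\dot\phi=A_0\phi+B_yy+B_uu. \tag{10}$$

For a matrix $\theta$, put $A_\theta=A_0+B_y\theta$.

**Lemma 4.** *There is a continuous map $P\mapsto\theta$, with compact image $\Theta$, such that $y=\theta\phi$ whenever $(x,\phi,u)$ is a bounded solution of (2), (10) on $(-\infty,0]$. For $\theta\in\Theta$, the pair $(A_\theta,B_u)$ is stabilizable and $A_\theta$ has no eigenvalue in $[0,\infty)$.*

*Proof:* The filter Riccati equation gives $L$, continuous in $P$, such that $A_L=A-LC$ is Hurwitz. Define
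$$D(s)=\det(sI-A_L)I-C\operatorname{adj}(sI-A_L)L,\qquad N(s)=C\operatorname{adj}(sI-A_L)B.$$
Since $\dot x=A_Lx+Ly+Bu$, bounded solutions satisfy $D(\frac d{dt})y_f=N(\frac d{dt})u_f$. Both $(s+1)^nI-D(s)$ and $N(s)$ have degree less than $n$, so this identity has the form $y=\theta\phi$.

Let $\operatorname{Re}s\ge0$. The solutions $(\phi,u)$ of $(sI-A_\theta)\phi=B_uu$ correspond bijectively to the pairs $(a,b)$ with $D(s)a=N(s)b$, where $u=(s+1)^nb$. Stabilizability follows if $[D(s)\ N(s)]$ has full row rank, because this solution space then has dimension $m$.

Suppose a row vector $v$ annihilates $[D(s)\ N(s)]$. Then $v'=vC(sI-A_L)^{-1}$ satisfies $v'L=v$, $v'B=0$ and $v'(sI-A)=0$. By (A), $v'=0$, and so $v=0$.

Finally, an eigenvector of $A_\theta$ for $s$ has $b=0$, $a\ne0$ and $D(s)a=0$. Then $(sI-A_L)^{-1}La$ is an eigenvector of $A$ for $s$. Now apply (9). $\square$

**Lemma 5.** *There are gains $K^0_\theta,\dots,K^J_\theta$, continuous in $\theta\in\Theta$, with the following properties. Here $K^\sigma_\theta$, $\sigma\in[0,J]$, denotes their piecewise linear interpolation.*

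*(a) $A_\theta+B_uK_\theta^0$ is Hurwitz, and $K_\theta^J=0$.*

*(b) No matrix $A_\theta+B_uK^\sigma_\theta$ has an eigenvalue in $[0,\infty)$.*

*(c) If $(A_\theta,B_u)$ and $(A_{\theta'},B_u)$ have the same reachable space $E$, and $A_\theta=A_{\theta'}$ on $E$, then $K_\theta^\sigma=K_{\theta'}^\sigma$ on $E$.*

*Proof:* Fix $\bar\beta>\max_\Theta\|A_\theta\|$. For $\beta\in[0,\bar\beta]$, let $K_\theta(\beta)$ be the optimal gain for the pair $(A_\theta-\beta I,B_u)$ and the cost $\int_0^\infty(\varepsilon|\phi|^2+|u|^2)$. It is continuous in $(\theta,\beta)$.

A real eigenvalue $\lambda$ of $A_\theta+B_uK_\theta(\beta)$ satisfies $\lambda<\beta$, and $\lambda-\beta$ is an eigenvalue of the Hamiltonian matrix. That is,
$$\det\begin{bmatrix}A_\theta-\lambda I&-B_uB_u^\top\\-\varepsilon I&(2\beta-\lambda)I-A_\theta^\top\end{bmatrix}=0.$$
By Lemma 4, this determinant is nonzero for $\varepsilon=0$ and $0\le\lambda\le\beta\le\bar\beta$. By compactness, it remains so for one sufficiently small $\varepsilon>0$.

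Comparison with $u=0$ shows that $K_\theta(\bar\beta)=O(\varepsilon)$. For small $\varepsilon$, the segment from this gain to $0$ therefore also avoids eigenvalues in $[0,\infty)$. Sampling $\beta$ finely and appending the zero gain gives (a) and (b). In (c), the two optimal control problems coincide for initial states in $E$. $\square$

### B. Feedback scheduled on a mixture of models

Introduce the compact convex subset of a Euclidean space
$$Q=\operatorname{conv}\{q_\theta\mid\theta\in\Theta\},\qquad q_\theta=(\theta,\theta^\top\theta,K_\theta^0,\dots,K_\theta^J).$$
Write its elements as $q=(\bar\theta,M,K^0,\dots,K^J)$. Let $K^\sigma(q)$ interpolate the gain coordinates, and put $\Sigma=M-\bar\theta^\top\bar\theta$. If $q=\sum_i\pi_iq_{\theta_i}$ is a convex combination with all $\pi_i>0$, then

$$\Sigma=\sum_i\pi_i(\theta_i-\bar\theta)^\top(\theta_i-\bar\theta),\qquad\text{so}\quad A_{\theta_i}=A_{\bar\theta}\ \text{ on }\ker\Sigma. \tag{11}$$

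To distinguish between the models in a mixture, we add a small rough term to the feedback. For $0<\gamma<1$, the odd function $\mathcal W_\gamma(t)=\sum_{k\ge0}2^{-k\gamma}\sin(2^kt)$ is $\gamma$-Hölder, and on no interval is it Hölder with a larger exponent [18]. Choose pairwise distinct $\gamma_{ij}\in(0,1)$, and set
$$\psi_i(\phi)=|\phi|\sum_j\mathcal W_{\gamma_{ij}}(\phi_j/|\phi|),\quad i=1,\dots,m,\qquad\psi(0)=0.$$
Given a continuous function $\sigma_0:Q\to[0,J]$, define
$$\kappa_{\sigma,\eta}(q,\phi)=K^{\max(\sigma,\sigma_0(q))}(q)\,\phi+\eta\psi(\phi).$$

**Lemma 6.** *One can choose $\sigma_0$ and $\eta_0>0$ such that, for every fixed $q\in Q$, the constrained system*

$$\dot\phi=A_{\bar\theta}\phi+B_u\kappa_{\sigma,\eta}(q,\phi),\qquad\Sigma\phi=0 \tag{12}$$

*has no real mode for $\sigma\in[0,J]$ and $\eta\in[0,\eta_0]$, and is rigid for $(\sigma,\eta)=(0,\eta_0)$.*

*Proof:* Let $Q_0$ be the nonempty closed set of those $q$ for which $\Sigma A_{\bar\theta}^kB_u=0$ for all $k\ge0$.

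Take $q=\sum_i\pi_iq_{\theta_i}\in Q_0$. By (11), the reachable space $E$ of $(A_{\bar\theta},B_u)$ is also that of each $(A_{\theta_i},B_u)$, and the matrices agree on $E$. Lemma 5(c) gives $K^\sigma(q)=K^\sigma_{\theta_1}$ on $E$. Moreover, every trajectory with $\Sigma\phi=0$ satisfies $\dot\phi=A_{\theta_1}\phi+B_uu$. If it is bounded on $(-\infty,0]$, it lies in $E$, because $A_{\theta_1}$ is Hurwitz on the quotient by $E$.

By Lemma 5(b), the constrained system with feedback $K^\sigma(q)\phi$ therefore has no real mode for $q\in Q_0$ and $\sigma\in[0,J]$. This persists on a neighborhood of $Q_0$. For $\sigma=J$ it holds on all of $Q$, by (11) and Lemma 4. Choose $\sigma_0=0$ on $Q_0$ and $\sigma_0=J$ outside that neighborhood. Then (12) has no real mode for $\eta=0$, and hence none for small $\eta$.

Decrease $\eta_0$ so that all the systems $\dot\phi=(A_\theta+B_uK_\theta^0)\phi+\eta_0B_u\psi(\phi)$, $\theta\in\Theta$, are exponentially stable. This proves rigidity for $q\in Q_0$.

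Now let $q\notin Q_0$, and let $\phi$ be a nonzero bounded solution of (12) on $(-\infty,0]$. It is $C^1$, and it never vanishes because $|\dot\phi|\le c|\phi|$. Let $k$ be the least index with $\Sigma A_{\bar\theta}^kB_u\ne0$. Differentiating the constraint $k+1$ times gives
$$\Sigma A_{\bar\theta}^{k+1}\phi+\Sigma A_{\bar\theta}^kB_u\,\kappa_{0,\eta_0}(q,\phi)=0.$$
Put $v=\phi/|\phi|$. It follows that $\sum_{i,j}b_i\mathcal W_{\gamma_{ij}}(v_j(t))$ is $C^1$ for some vector $b\ne0$.

Suppose $v$ is not constant. Among the pairs $(i,j)$ with $b_i\ne0$ and $v_j$ nonconstant, take the one with the smallest $\gamma_{ij}$. Choose a compact interval on which $\dot v_j\ne0$. All other terms of the sum are Hölder there with an exponent larger than $\gamma_{ij}$. Composing with the inverse of $v_j$ shows the same for $\mathcal W_{\gamma_{ij}}$ on an interval, which is impossible.

Thus $v$ is constant. Homogeneity gives $\phi=e^{\lambda t}\phi(0)$, and boundedness gives $\lambda\ge0$. This is a real mode, a contradiction. $\square$

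### C. Adaptation without a parameter state

A HIGS network has no state that is unaffected by scaling of the signals. We therefore store the estimate $q$ in a matrix $W$ that plays the role of $q\phi^\top$.

Besides (10), the controller contains the stable filters

$$\dot W=-W+U,\qquad \left(\tfrac d{dt}+1\right)^3Y_0=(y,\phi,W). \tag{13}$$

Put $Y=(Y_0,Y_1,Y_2,Y_3)$, where $Y_j$ is the $j$th derivative of $Y_0$. The vector $Y$ is linear in $y$ and the filter states, and $(y,\phi,W)$ is linear in $Y$.

The *reduced system* consists of (10), (13) and $y=\theta\phi$, with $\theta\in\Theta$. Its input is $(u,U)$ and its state is $\xi=(\phi,W,Y_0,Y_1,Y_2)$. For each $\theta$, the map $\xi\mapsto Y$ is linear and injective.

A *law* is a continuous, odd, homogeneous feedback $(u,U)=G(Y)$. Laws are normed by their supremum on the unit sphere. A law is called rigid, or free of real modes, if the reduced loop has this property for every $\theta\in\Theta$. By the two compactness arguments of Section II, both properties are open.

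**Proposition 7.** *There is a continuous path of laws, all free of real modes, from a rigid law to the zero law.*

*Proof:* Let $\operatorname{proj}_Q$ be the Euclidean projection onto $Q$. For $\phi\ne0$, let $\hat y$ be the projection of $y$ onto the ball of radius $|\phi|\max_\Theta\|\theta\|$ about the origin. The loss
$$\mathcal L(q)=\frac{|\hat y|^2-2\hat y^\top\bar\theta\phi+\phi^\top M\phi}{|\phi|^2}=\frac{|\hat y-\bar\theta\phi|^2+\phi^\top\Sigma\phi}{|\phi|^2}$$
is affine in $q$ and nonnegative on $Q$. Define $G_{\sigma,\eta}$ by

$$\begin{aligned}q&=\operatorname{proj}_Q(W\phi/|\phi|^2),& q^+&=\operatorname{proj}_Q(q-\nabla\mathcal L),\\ u&=\kappa_{\sigma,\eta}(q,\phi),& U&=q^+\phi^\top+q\,(A_0\phi+B_y\hat y+B_uu)^\top,\end{aligned} \tag{14}$$

and by zero when $\phi=0$. It is odd and homogeneous. It is continuous because $|G_{\sigma,\eta}|\le c|\phi|$.

Consider a nonzero bounded solution of the reduced loop on $(-\infty,0]$. Then $\hat y=y$ and $|\dot\phi|\le c|\phi|$. If $\phi$ vanished once, it would vanish identically, and (13) would give $\xi=0$. So $\phi$ never vanishes.

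The point $q$ in (14) minimizes the Frobenius norm $|W-q\phi^\top|$ over $Q$. Let $\Delta$ be the square of this minimum. The envelope theorem and the optimality of $q$ give
$$\dot\Delta=2\langle W-q\phi^\top,\dot W-q\dot\phi^\top\rangle=-2\Delta+2\langle W-q\phi^\top,(q^+-q)\phi^\top\rangle\le-2\Delta.$$
As $\Delta$ is bounded on $(-\infty,0]$, it is zero. Hence $W=q\phi^\top$, and differentiation yields $\dot q=q^+-q$.

For the true parameter $\theta$ we have $\mathcal L(q_\theta)=0$. The projection inequality for $q^+$ then gives $\langle q^+-q,q^+-q_\theta\rangle\le-\mathcal L(q^+)$, and therefore

$$\tfrac12\tfrac d{dt}|q-q_\theta|^2\le-\mathcal L(q^+)-|\dot q|^2. \tag{15}$$

*Rigidity of $G_{0,\eta_0}$.* Since $Q$ is bounded, the right-hand side of (15) is integrable on $(-\infty,0]$. Choose $t_k\le-k$ with $|\phi(t_k)|\ge\frac12\sup_{t\le-k}|\phi(t)|$. Along a subsequence, $\phi(t_k+\cdot)/|\phi(t_k)|$ converges locally uniformly to a bounded function that never vanishes. Also, $q(t_k+\cdot)$ converges locally uniformly to a constant $q_\infty$, and $q^+(t_k+\cdot)$ converges to the same constant locally in $L^2$.

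Along the limit, $\mathcal L(q_\infty)=0$, that is, $\theta\phi=\bar\theta\phi$ and $\Sigma\phi=0$. The limit thus solves (12), contrary to Lemma 6.

*The path.* Along a real mode, $q$ is constant, so (15) gives $\mathcal L(q)=0$. Then $\phi$ is a real mode of (12). Hence no $G_{\sigma,\eta}$ with $\sigma\in[0,J]$ and $\eta\in[0,\eta_0]$ has a real mode.

Move $(\sigma,\eta)$ from $(0,\eta_0)$ to $(J,0)$, where $u=0$, and then scale the law to zero. During this last stage, a real mode would have $\phi=0$ by Lemma 4, and hence $\xi=0$. $\square$

## IV. Realization by a HIGS Network

### A. Switching off the law near exponential signals

Since a HIGS follows real exponentials linearly, we cannot expect to reproduce the law of Proposition 7 on such signals. We first make the law vanish near the closed symmetric cone
$$\mathcal C=\{Y\mid (Y_0,Y_1)\text{ and }(Y_1,Y_2)\text{ are linearly dependent}\}.$$
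Here "near $\mathcal C$" means on an open cone containing $\mathcal C\setminus\{0\}$.

We use Rosier's theorem [19]. If $f$ is continuous and homogeneous and $\dot\xi=f(\xi)$ is asymptotically stable, then there is a positive definite $C^1$ function $V$, homogeneous of degree two, with $\nabla V\cdot f\le-cV$ for some $c>0$.

**Proposition 8.** *There is a rigid law that vanishes near $\mathcal C$.*

*Proof:* We first show that every locally Lipschitz, nowhere vanishing trajectory of the reduced system satisfies

$$\dot\xi(t)\in\mathbb R\,\xi(t)\quad\text{for almost all }t\text{ with }Y(t)\in\mathcal C. \tag{16}$$

Recall that if two locally Lipschitz functions agree on a set, then their derivatives agree a.e. on that set. Where $Y_0=Y_1=0$, we thus have $Y_2=0$ a.e., and then $Y_3=0$ a.e. Since $Y\ne0$, these times form a null set.

At the other times with $Y\in\mathcal C$, we have $Y_0\ne0$, $Y_1=\lambda Y_0$ and $Y_2=\lambda Y_1$, where $\lambda=\langle Y_0,Y_1\rangle/|Y_0|^2$. Differentiating $Y_1=\lambda Y_0$ gives $\dot\lambda=0$ a.e. on this set. Differentiating $Y_2=\lambda Y_1$ then gives $Y_3=\lambda Y_2$, and one more differentiation gives $\dot Y_3=\lambda Y_3$. So $\dot Y=\lambda Y$ a.e. on this set, which proves (16).

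By openness, the path of Proposition 7 can be taken polygonal, with vertices $G_0,\dots,G_k$, where $G_0$ is rigid and $G_k=0$. Suppose inductively that a rigid law $G$ equals $G_i$ near $\mathcal C$. Put
$$G^\delta=G+g_\delta\,(G_{i+1}-G).$$
Here $g_\delta\in[0,1]$ is a continuous function of $\operatorname{dist}(Y/|Y|,\mathcal C)$, equal to $1$ at distances up to $\delta$ and to $0$ at distances beyond $2\delta$. The law $G^\delta$ equals $G_{i+1}$ near $\mathcal C$. It suffices to show that it is rigid for some $\delta$.

If not, take a normalized limit $\xi$ as $\delta\to0$, with parameter $\theta$. It never vanishes, since $|\dot\xi|\le c|\xi|$. Passing also to a weak-$*$ limit of the cutoffs, we see that its input is $G(Y)+g(t)(G_{i+1}-G)(Y)$, where $g(t)\in[0,1]$ and $g(t)=0$ a.e. on $\{Y\notin\mathcal C\}$.

By Proposition 3 and Rosier's theorem, the reduced loop with law $G$ and parameter $\theta$ has a Lyapunov function $V$ as above. Thus $\dot V\le-cV$ a.e. on $\{Y\notin\mathcal C\}$.

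At almost every other time, (16) gives $\dot\xi=\lambda\xi$, while the input is that of the law $(1-g)G_i+gG_{i+1}$. The set of all $\lambda$ for which this is possible, with some $g\in[0,1]$ and some $\xi\ne0$, is compact. It does not meet $[0,\infty)$, because the segment is free of real modes. By Euler's identity, $\dot V=2\lambda V\le-c'V$ at these times, for some $c'>0$.

Hence $V(\xi(t))$ is unbounded as $t\to-\infty$, a contradiction. $\square$

### B. Approximation by bumps

For a row vector $\ell$, define the following functions of $Y$:
$$a=\ell(Y_0,Y_1),\qquad\rho=\frac{\ell(Y_1,Y_2)}a,\qquad\rho_1=\frac{\ell(Y_2,Y_3)}a-\rho^2.$$
Along trajectories, $\rho=\dot a/a$ and $\rho_1=\dot\rho$. Let $O_\ell$ be the open symmetric cone on which $a\ne0$, $\rho>0$ and $\rho_1\ne0$.

These cones cover the complement of $\mathcal C$. Indeed, for $Y\notin\mathcal C$ we can choose $\ell$, affine in $\varepsilon$, with $\ell(Y_0,Y_1)=\varepsilon$ and $\ell(Y_1,Y_2)=1$. For small $\varepsilon>0$, this gives $\rho>0$ and $\rho_1<0$.

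Complete $a$ to linear coordinates $a,a_1,\dots,a_d$ on the space of $Y$, and suppose that

$$\{Y\mid |a_j|<2^d|a|\text{ for all }j\}\subset O_\ell. \tag{17}$$

We then call

$$\Phi(Y)=\frac a4\,\max\Big(0,\,1-\sum_{j=1}^d\frac{|a_j|}{|a|}\Big)^2 \tag{18}$$

a *bump*, where $\Phi=0$ if $a=0$.

**Lemma 9.** *Some finite linear combination of bumps, with vector coefficients, is a rigid law.*

*Proof:* Use a finite even partition of unity on the sphere to split the law of Proposition 8 into pieces, each supported in one $O_\ell$. Fix linear coordinates $(a,b)$ with $b\in\mathbb R^d$. A piece then has the form $a\,g(b/a)$, where $g$ is continuous and compactly supported in the open image of $O_\ell$ under $b/a$.

By mollification and Riemann sums, $g$ is uniformly approximated by linear combinations of the functions $\max(0,1-\|\cdot-v\|_1/\varepsilon)^2$, with $v\in\operatorname{supp}g$ and $\varepsilon$ small. The coordinates $a_j=(b_j-v_ja)/\varepsilon$ satisfy (17) for small $\varepsilon$. So combinations of bumps approximate the law, and rigidity is an open property. $\square$

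### C. Bumps from a self-generated dither

For $0<\lambda_1<\lambda_2$, define the *ramp block*

$$R_{\lambda_1,\lambda_2}(r)=\operatorname{med}\big(0,(\lambda_2-\lambda_1)r,\ \dot r-\lambda_1r\big). \tag{19}$$

For $r\ne0$ it equals $r\operatorname{med}(0,\lambda_2-\lambda_1,\dot r/r-\lambda_1)$. Linear combinations of ramp blocks therefore produce $r\,h(\dot r/r)$ for every continuous piecewise linear $h$ with compact support in $(0,\infty)$.

A *ramp network* is a finite feedforward interconnection of ramp blocks and stable proper LTI filters, driven by $Y$. We require the input $r$ of each block to be either a linear function of $(Y_0,Y_1)$ or the output of a strictly proper filter. Then $\dot r$ is linear in $Y$, the filter states, and the outputs of earlier blocks.

In the next result, signals $Y$ are defined on $(-\infty,0]$ and satisfy $\dot Y_j=Y_{j+1}$ for $j=0,1,2$.

**Proposition 10.** *For each bump $\Phi$ there are ramp networks $\mathcal N_\mu$, $\mu=2,3,\dots$, with $\sup|\mathcal N_\mu Y|\le c\sup|Y|$ for a constant $c$ independent of $\mu$, and with the following property. Suppose that, along a sequence $\mu\to\infty$, the signals $Y^\mu$ are uniformly bounded, equi-Lipschitz and locally uniformly convergent to $Y$. Then $\int\mathcal N_\mu Y^\mu\to\int\Phi(Y)$ over every compact interval.*

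*Proof:* **Construction.** Let $F_\gamma=\gamma/(s+\gamma)$, and let $H=1-F_{\mu^2}$. For a linear function $b$ of $Y$ and a signal $v$, put
$$\mathcal B(b,v)=R_{1,1+\mu}(r),\qquad r=\mu^{-1}F_\mu b+\mu^{-2}F_{\mu^2}v.$$
Let $\operatorname{tri}$ be the odd, $2$-periodic triangular wave of amplitude one, which vanishes at the integers. Let $h_\mu(\rho)=\operatorname{tri}(\mu^3\rho)$ on $[1/\mu,\mu]$, and $h_\mu=0$ elsewhere. Define
$$\begin{aligned}v_0&=a\,h_\mu(\dot a/a)\qquad(v_0=0\text{ if }a=0),\\ v_j&=Hv_{j-1}-\mathcal B(a_j,v_{j-1})-\mathcal B(-a_j,v_{j-1}),\qquad j=1,\dots,d,\\ \mathcal N_\mu Y&=\mathcal B(a,v_d).\end{aligned}$$
The uniform gain bound follows from $|v_0|\le|a|$, $\sup|Hv|\le2\sup|v|$ and $|\mathcal B(b,v)|\le|\mu r|\le\sup|b|+\sup|v|$.

Now apply the network to $Y^\mu$. The signals $b$ are equi-Lipschitz, so $F_\mu b=b+O(1/\mu)$. Consequently $\mu r=b+O(1/\mu)$ and $\dot r=Hv+O(1/\mu)$, and
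$$\mathcal B(b,v)=\operatorname{med}(0,b,Hv)+O(1/\mu).$$
With the dead zone $\operatorname{dz}(v;b)=\operatorname{sign}(v)\max(0,|v|-b)$, we obtain, uniformly in time,

$$v_j=\operatorname{dz}(Hv_{j-1};|a_j|)+O(1/\mu),\qquad \mathcal N_\mu Y^\mu=\operatorname{med}(0,a,Hv_d)+O(1/\mu). \tag{20}$$

**Times with $Y(t)\notin O_\ell$.** Define Lipschitz functions of $Y$ by $\bar v_0=|a|$ and $\bar v_j=\max(0,2\bar v_{j-1}-|a_j|)$. Induction using (20) gives
$$|v_j|\le\bar v_j(Y^\mu)+O(1/\mu),\qquad|Hv_j|\le2\bar v_j(Y^\mu)+O(1/\mu).$$
Since $\bar v_j\le2^j|a|$, the function $\bar v_d$ vanishes whenever some $|a_j|\ge2^d|a|$. By (17), it vanishes outside $O_\ell$. At these times, therefore, $\mathcal N_\mu Y^\mu\to0=\Phi(Y)$.

**Times with $Y(t)\in O_\ell$.** These times form a relatively open set $\Omega$. On a compact interval in $\Omega$ and for large $\mu$, we have $\rho(Y^\mu)\in[1/\mu,\mu]$, and the functions $1/\rho_1(Y^\mu)$ are bounded and equi-Lipschitz.

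Let $f(Y,\tau)$ be locally Lipschitz, $2$-periodic in $\tau$, and of mean zero in $\tau$. Put $\hat f(Y,\tau)=\int_0^\tau f(Y,\tau')\,d\tau'$. Almost everywhere on such an interval,

$$\frac d{dt}\,\frac{\hat f(Y^\mu,\mu^3\rho)}{\mu^3\rho_1}=f(Y^\mu,\mu^3\rho)+O(\mu^{-3}), \tag{21}$$

where $\rho$ and $\rho_1$ are evaluated at $Y^\mu$. So the integral of $f(Y^\mu,\mu^3\rho)$ over any subinterval is $O(\mu^{-3})$.

We claim that, locally uniformly on $\Omega$,
$$v_j=f_j(Y^\mu,\mu^3\rho)+o(1),\qquad Hv_j=v_j+o(1),$$
where $f_j(Y,\tau)=\operatorname{dz}\big(a\operatorname{tri}(\tau);\sum_{i\le j}|a_i|\big)$.

The first relation is clear for $j=0$. Suppose it holds for $j$. The function $f_j$ is odd in $\tau$ and thus has mean zero. Given a compact interval in $\Omega$, extend it slightly to the left within $\Omega$. In the convolution $F_{\mu^2}v_j$, times before the extended interval contribute an exponentially small term. By (21) and integration by parts, the term $f_j$ contributes $O(\mu^2\mu^{-3})$. Hence $F_{\mu^2}v_j=o(1)$, which is the second relation. Dead zones compose by adding their widths, so (20) gives the first relation for $j+1$. This proves the claim.

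It follows that, locally uniformly on $\Omega$,
$$\mathcal N_\mu Y^\mu=a\max\Big(0,\operatorname{tri}(\mu^3\rho)-\sum_j|a_j|/|a|\Big)+o(1).$$
Over one period, the values of $\operatorname{tri}$ are uniformly distributed on $[-1,1]$. The phase average of the main term is therefore (18). Applying (21) to the main term minus its average gives convergence of integrals on compact intervals in $\Omega$. The outputs are uniformly bounded, so the two cases together prove the result. $\square$

### D. Ramp blocks from pairs of HIGS

Take two HIGS with frequencies $\omega_i=\lambda_i$, $i=1,2$, whose inputs are given by (7) with the same signal $r$. Put $o_i=\alpha(r-z_i)$.

**Lemma 11.** *Let $r$ be $C^1$ on $(-\infty,0]$, with $r$ and $\dot r$ bounded. Then every solution on $(-\infty,0]$ satisfies $\sup|o_i|\le\sup|\dot r-\lambda_ir|$. If $(r^\alpha,\dot r^\alpha)\to(r,\dot r)$ boundedly and locally uniformly as $\alpha\to\infty$, then $o_1^\alpha-o_2^\alpha\to R_{\lambda_1,\lambda_2}(r)$ locally uniformly.*

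*Proof:* Put $g_i=\dot r-\lambda_ir$. By (4) and (7), we have $o_i\in I(\alpha r)$ and, a.e.,

$$\big(\dot o_i-\alpha(g_i-o_i)\big)(o_i-v)\le0\quad\text{for all }v\in I(\alpha r). \tag{22}$$

Taking $v=0$ gives $\frac d{dt}|o_i|\le-\alpha|o_i|+\alpha|g_i|$, which proves the bound. For locally uniform convergence, it suffices to prove convergence along all sequences $t_\alpha\to t_0$.

*Case $r(t_0)\ne0$.* Let $v_i$ be the projection of $g_i(t_0)$ onto the half-line $[0,\infty)\,r(t_0)$. Near $t_0$ and for large $\alpha$, the point $v_i$ lies in $I(\alpha r^\alpha)$ and $o_i^\alpha$ lies on that half-line. In particular, $(g_i(t_0)-v_i)(o_i^\alpha-v_i)\le0$. Hence (22) yields
$$\tfrac d{dt}|o_i^\alpha-v_i|\le-\alpha|o_i^\alpha-v_i|+\alpha|g_i^\alpha-g_i(t_0)|.$$
It follows that $o_i^\alpha(t_\alpha)\to v_i$. The difference $v_1-v_2$ is the value of (19) at $t_0$.

*Case $r(t_0)=0$.* Use each $o_i^\alpha$ as the test point in (22) for the other, and add the two inequalities. This gives
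$$\tfrac d{dt}|o_1^\alpha-o_2^\alpha|\le-\alpha|o_1^\alpha-o_2^\alpha|+\alpha(\lambda_2-\lambda_1)|r^\alpha|.$$
So $(o_1^\alpha-o_2^\alpha)(t_\alpha)\to0$, which is again the value of (19). $\square$

*Proof of (ii)$\Rightarrow$(iii) in Theorem 2:* Start from the rigid law of Lemma 9, and replace each bump by its network $\mathcal N_\mu$.

We claim that, for some $\mu$, the resulting reduced loop is rigid for all $\theta\in\Theta$. In a bounded solution on $(-\infty,0]$, the network states vanish if $\xi$ does, so we may normalize by $\xi$ alone. The gain bound in Proposition 10 makes normalized solutions $\xi^\mu$, and hence $Y^\mu$, equi-Lipschitz. If the claim failed, then by Proposition 10 a normalized limit would solve the reduced loop with the law of Lemma 9. This is impossible. Fix $\mu$ as in the claim.

Next, replace each ramp block by the pair of HIGS in Lemma 11, with a common $\alpha$. Induction along the feedforward order bounds all block outputs by $c\sup|Y|$, with $c$ independent of $\alpha$. It also shows that all network states vanish if $Y$ does. Normalized solutions are therefore again equi-Lipschitz.

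Stable filters preserve bounded, locally uniform convergence. The same induction, using Lemma 11, thus shows that a normalized limit as $\alpha\to\infty$ would solve the loop with ramp blocks. That loop is rigid. Hence, for some $\alpha$, the reduced loop with HIGS is rigid for all $\theta$.

The controller now consists of the preliminary LTI feedback, the filters (10) and (13) driven by the measured output, and the network just obtained. It is a regular HIGS network.

Consider a bounded solution on $(-\infty,0]$ of its loop with a plant in $\mathcal P$. By Lemma 4, $y=\theta\phi$, so the controller signals solve the reduced loop and vanish. Then $u=y=0$ and $\dot x=A_Lx$, which forces $x=0$. The loop is thus rigid for every plant, and Proposition 3 gives (iii). $\square$

## V. Limitations That Disappear and Limitations That Remain

Theorem 2 first shows that HIGS networks are subject to no gain-margin limitation.

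**Corollary 12.** *Let $(A,B,C)$ be stabilizable and detectable, and let $\mathcal G$ be a nonempty compact set of $p\times p$ matrices $\Gamma$ with $\Gamma+\Gamma^\top$ positive definite. Then (iii) holds for $\mathcal P=\{(A,B,\Gamma C)\mid\Gamma\in\mathcal G\}$. In particular, each output gain may vary independently over any compact interval in $(0,\infty)$.*

*Proof:* Each $\Gamma$ is invertible, so (A) holds. Take the LTI controller $\dot x_c=A^\top x_c+C^\top y$, $u=-B^\top x_c$. A real eigenvector of the loop with eigenvalue $\lambda\ge0$ satisfies
$$(\lambda I-A)x=-BB^\top x_c,\qquad(\lambda I-A^\top)x_c=C^\top\Gamma Cx.$$
These equations give $-|B^\top x_c|^2=(Cx)^\top\Gamma Cx$, so $B^\top x_c=0$ and $Cx=0$. Stabilizability and detectability then force $x_c=x=0$. Thus (ii) holds. $\square$

For comparison, take the plants $k(b-s)/((s-a)(s+1))$ with $0<a<b$. An LTI controller can stabilize all $k\in[k_1,k_2]\subset(0,\infty)$ only if $k_2/k_1\le(b/a)^2$ [6]. This bound tends to $1$ as the zero approaches the pole. A HIGS network achieves any prescribed finite ratio.

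For scalar plants, condition (ii) can be checked on pairs. Put $d_P(s)=\det(sI-A)$ and $n_P(s)=C\operatorname{adj}(sI-A)B$.

**Corollary 13.** *Assume (A) and $m=p=1$. Then (i)–(iii) are equivalent to each of the following statements.*

*(iv) There are no $P,P'\in\mathcal P$, $\lambda\ge0$ and $k>0$ with $(d_{P'},n_{P'})(\lambda)=-k\,(d_P,n_P)(\lambda)$.*

*(v) Every two plants in $\mathcal P$ have a common LTI stabilizer.*

*Proof:* For two strictly proper plants, (iv) is the classical parity-interlacing criterion [7], [8]. That criterion says that a common stabilizer exists if and only if the factor of proportionality between the two coprime pairs has the same sign at all points of $[0,\infty]$ where they are proportional. Here the factor at infinity is $1$. Thus (iv) and (v) are equivalent.

An LTI controller gives monic characteristic polynomials $d_cd_P+n_cn_P$. Under (ii), they are all positive on $[0,\infty)$, which implies (iv).

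Conversely, assume (iv). Put $v_P(\lambda)=(d_P,n_P)(\lambda)/(1+\lambda)^n$. By (A), these vectors are nonzero on $[0,\infty]$, and $v_P(\infty)=(1,0)$. Let $Z(\lambda)$ be their convex hull over $P\in\mathcal P$.

Suppose $0\in Z(\lambda)$ for some $\lambda$, and take the largest such $\lambda$. The origin lies on the boundary of $Z(\lambda)$, since an interior point would remain in $Z$ for slightly larger $\lambda$. A supporting line through the origin then contains two oppositely directed vectors $v_P(\lambda)$, contrary to (iv).

Hence the point of least norm in $Z(\lambda)$ has positive inner product with every $v_P(\lambda)$. This point depends continuously on $\lambda\in[0,\infty]$. Approximate it uniformly by a pair of polynomials in $1/(1+\lambda)$ with value $(1,0)$ at infinity. Clearing denominators gives a monic $d_c$ and an $n_c$ of lower degree such that $d_cd_P+n_cn_P>0$ on $[0,\infty)$. The controller $-n_c/d_c$ satisfies (ii). $\square$

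For two scalar plants, HIGS networks therefore stabilize exactly the pairs that LTI controllers do. Taking one of the two plants to be zero shows that the parity-interlacing obstruction to strong stabilization [7] also survives. A scalar plant that has no stable LTI stabilizer cannot be stabilized by a HIGS network whose own solutions, for $y=0$, all tend to zero.

## VI. Conclusions

For compact sets of strictly proper, stabilizable and detectable plants, robust stabilization by HIGS networks is equivalent to the removal of real unstable poles by LTI feedback. The gain-margin limitation disappears, whereas parity interlacing remains.

The proof relies on compactness, so it bounds neither the number of elements nor the constant in (5). The estimate holds for every solution, and uniqueness is not used or claimed. Whether a fixed number of HIGS, or even a single one, always suffices is left open.
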